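\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\given}{\,|\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title[Relative intrinsic dimension controls learning]{Relative intrinsic dimension controls learning\\at every sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sutton, Zhou, Gorban and Tyukin showed that a Fisher discriminant trained on $k$ examples accepts a new point with probability between $p^k$ and $1-(1-p)^k$, where $p$ is the pairwise probability which defines their (relative) intrinsic dimension. These bounds become trivial as $k$ grows. We prove that, for log-concave training data and arbitrary test data, the acceptance probability lies between $1-e^2(1-p)$ and $ep$ for every sample size, threshold and dimension. Both constants are optimal, and we also find the optimal constants for mixtures of $s$-concave distributions with $0\le s\le1$. Without any assumption on the data, we determine the best possible bounds for each $k$. For the class being learned, these improve on the earlier ones exactly when the threshold is non-negative.

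\noindent\textbf{Keywords}: intrinsic dimensionality, Fisher discriminant, log-concave distributions, localisation.
\end{abstract}

\maketitle

\section{Introduction}

Stochastic separation theorems show that a random point in high dimensions can usually be cut off from other points by an explicit hyperplane~\cite{GT,GGT}. Sutton, Zhou, Gorban and Tyukin~\cite{SZGT} used the probability that this fails for a single pair of points to measure the dimension of data. Fix a centre $c\in\Real^d$, and write
\[
g(z,y)=(z-y,y-c).
\]

\begin{definition}[Intrinsic dimensions~\cite{SZGT}]
For distributions $Y,Z$ on $\Real^d$ and $\theta\in\Real$, let
\[
p_\theta(Y,Z)=P(g(z,y)\ge\theta),
\]
where $z\sim Z$ and $y\sim Y$ are independent. The \emph{relative intrinsic dimension} $n(Y,Z)$ is defined by $p_0(Y,Z)=2^{-n(Y,Z)-1}$. We put $p_\theta(Y)=p_\theta(Y,Y)$, and call $n(Y)=n(Y,Y)$ the \emph{intrinsic dimension} of $Y$.
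\end{definition}

To distinguish a class $Y$ from a class $X$, they take independent examples $y_1,\dots,y_k\sim Y$ and use the Fisher discriminant
\begin{equation}\label{eq:classifier}
F_\theta(z)=\begin{cases}\ell_Y&\text{if }\frac1k\sum_{i=1}^kg(z,y_i)\ge\theta,\\ \ell_X&\text{otherwise.}\end{cases}
\end{equation}
Let $A_k(Y,Z)=P(F_\theta(z)=\ell_Y)$ be the probability, over the examples and an independent point $z\sim Z$, that $z$ is accepted. The accuracies on the two classes are then $A_k(Y,Y)$ and $1-A_k(Y,X)$. The main theorem of~\cite{SZGT} (Theorem~5 there) states that, for $Z=Y$ and for $Z=X$,
\begin{equation}\label{eq:old}
p^k\le A_k(Y,Z)\le1-(1-p)^k,\qquad p=p_\theta(Y,Z).
\end{equation}

A numerical example shows the limitation of this result. Suppose that $Y$ is Gaussian, $\theta=0$ and $n(Y,X)=9$. With one example, \eqref{eq:old} guarantees an accuracy of $99.9\%$ on $X$. With a thousand examples, it guarantees less than $38\%$. The problem of finding sharp bounds for large $k$ is raised in~\cite{SZGT} and left open.

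We prove in Theorem~\ref{thm:main} that, if $Y$ is log-concave and $Z$ is arbitrary, then
\begin{equation}\label{eq:new}
1-e^2(1-p)\le A_k(Y,Z)\le ep\qquad\text{for all }k,d,c,\theta,
\end{equation}
and that neither constant can be reduced. In the example, the accuracy therefore never falls below $99.7\%$. The theorem also gives optimal constants for mixtures and for more strongly concave distributions. Its content may be summarised as follows:

\smallskip
{\it For log-concave training data, the error on each class is at most a constant multiple of the corresponding pairwise error, however many examples are used.}
\smallskip

We also determine how far~\eqref{eq:old} can be improved without a concavity assumption. For instance, Theorem~\ref{thm:free} shows that every $Y$ without atoms satisfies, at $\theta=0$,
\begin{equation}\label{eq:newfree}
\frac{(1-\rho)^k(1+k\rho)}{k+1}\le A_k(Y,Y)\le\frac{k(1-\rho^{k+1})}{k+1},\qquad\rho=\sqrt{1-2^{-n(Y)}},
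\end{equation}
and that both bounds are sharp. When $n(Y)=0$, this replaces the interval $[2^{-k},1-2^{-k}]$ by $[\frac1{k+1},\frac k{k+1}]$. For $\theta<0$, and for the class $X$, we show that~\eqref{eq:old} is already sharp, so that~\eqref{eq:new} does require an assumption on $Y$.

Other work on Fisher discriminants controls different quantities. The few shot bounds of~\cite{SGT} require information on the localisation and near-orthogonality of the data, while~\cite{GGT,GGMT} estimate the probability of separating individual points, in particular for log-concave data. The tail inequalities for polynomials of log-concave vectors in~\cite{CW,Fradelizi} compare different levels of one polynomial, whereas~\eqref{eq:new} compares an average with a single term at the same level. As $k\to\infty$, the upper bound in~\eqref{eq:new} reduces to a form of Gr\"unbaum's inequality~\cite{Grunbaum}, and the lower bound concerns the probability that a quadratic exceeds its mean. Deviations of this kind are studied in~\cite{AK}.

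Several of our tools are known. The upper bound in~\eqref{eq:new} is the easier half. It combines the hazard transform from reliability theory~\cite{BP} with an inequality for averaging $p$-values due to Vovk and Wang~\cite{VW}, which extends results of R\"uschendorf and Mattner. The lower bound uses the localisation method of Lov\'asz and Simonovits~\cite{LS}, in the extremal form of Fradelizi and Gu\'edon~\cite{FG}. Localisation gives each example its own unknown scale, and the main new step is an inequality for sums which is unaffected by these scales (Lemmas~\ref{lem:markov} and~\ref{lem:reference}). The case $n(Y)=0$ of~\eqref{eq:newfree} is a relative of the Beat the Average game of Bellec and Fritz~\cite{BF}, whose extremal examples, like ours, use widely separated scales.

Finally, in Section~\ref{sec:poly} we show that bounds independent of $k$ and $d$ persist under polynomial feature maps, at the cost of a logarithmic factor.

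\section{Separability of log-concave data}

We first study the classifier at a fixed point $z$. Until Section~\ref{sec:poly}, we translate the data so that $c=0$. We write $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. Expressions involving $s$ are interpreted by continuity at $s=0$.

\begin{definition}[$s$-concave distributions]
A distribution $\nu$ on $\Real^d$ is \emph{$s$-concave} if
\[
\nu(\lambda K+(1-\lambda)K')\ge\big(\lambda\nu(K)^s+(1-\lambda)\nu(K')^s\big)^{1/s}
\]
for all $\lambda\in(0,1)$ and all compact sets $K,K'$ of positive measure. It is \emph{log-concave} if this holds with $s=0$.
\end{definition}

Unless stated otherwise we take $0\le s\le1$, so every $s$-concave distribution is log-concave. Gaussians are log-concave, and the uniform distribution on a convex body in $\Real^d$ is $\frac1d$-concave. By Borell's theorem~\cite{Borell}, an $s$-concave distribution is either a point mass or has a density on the affine hull of its support, which is convex. It follows from the definition that $s$-concavity is preserved by conditioning on a convex set. It is also preserved by weak limits, as is seen by applying the definition to neighbourhoods of $K$ and $K'$.

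The extremal distribution for our problem is that of a random variable $V\ge0$ with
\[
P(V>v)=S(v):=\big((1-sv)^+\big)^{1/s},\qquad v\ge0.
\]
This is exponential for $s=0$ and uniform for $s=1$. It satisfies
\begin{equation}\label{eq:moments}
\E V=\frac1{1+s},\qquad\E V^2=\frac2{(1+s)(1+2s)},
\end{equation}
and, given $V>b$, the excess $V-b$ is distributed as $(1-sb)V$. Our constants are
\[
\alpha_s=\frac1{S(\frac1{1+s})}=(1+s)^{1/s}\le e,\qquad
\beta_s=\frac1{S(\frac2{1+2s})}=(1+2s)^{1/s}\le e^2.
\]

We begin with a variant of Markov's inequality. Its right-hand side does not change when each pair $(\xi_i,G_i)$ is multiplied by its own positive constant.

\begin{lemma}[Sums with unknown scales]\label{lem:markov}
Let $\xi_1,\dots,\xi_k$ be independent integrable random variables with $\E\xi_i^->0$. Let $q_i=P(\xi_i>0)$, and let $G_i\in(0,\infty)$ satisfy $\E(\xi_i^-)^2\le G_i\E\xi_i^-$. Then
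\[
P\Big(\sum_i\xi_i>0\Big)\le\max_i\frac{\E\xi_i^++q_iG_i}{\E\xi_i^-+q_iG_i}.
\]
\end{lemma}
\begin{proof}
Denote the maximum by $\gamma$. Put $h_i=\xi_i^-+G_i\one_{\xi_i>0}$ and $H=\sum_ih_i$, and use the convention $0/0=0$. If $H>0$, then $\sum_i(h_i+\xi_i)/H$ is non-negative, and it exceeds $1$ when $\sum_i\xi_i>0$. If $H=0$, then every $\xi_i$ vanishes. In either case,
\begin{equation}\label{eq:pointwise}
\one_{\sum_i\xi_i>0}-\gamma\le\sum_i\frac{(1-\gamma)h_i+\xi_i}{H}.
\end{equation}
Fix $i$ and condition on the other variables, so that $u=H-h_i\ge0$ is constant. The Cauchy--Schwarz inequality gives
\[
\E\frac{\xi_i^-}{\xi_i^-+u}\ge\frac{(\E\xi_i^-)^2}{\E[\xi_i^-(\xi_i^-+u)]}\ge\frac{\E\xi_i^-}{G_i+u}.
\]
The conditional expectation of the $i$th term in~\eqref{eq:pointwise} is therefore
\[
\frac{(1-\gamma)q_iG_i+\E\xi_i^+}{G_i+u}-\gamma\,\E\frac{\xi_i^-}{\xi_i^-+u}
\le\frac{(1-\gamma)q_iG_i+\E\xi_i^+-\gamma\E\xi_i^-}{G_i+u}\le0.
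\]
Taking expectations in~\eqref{eq:pointwise} completes the proof.
\end{proof}

\begin{lemma}[The extremal quadratic]\label{lem:reference}
Let $V_1,\dots,V_k$ be independent copies of $V$, and let $b>0$ satisfy $0<S(b)<1/\beta_s$. Then, for all $\lambda_1,\dots,\lambda_k>0$,
\[
P\Big(\sum_i\lambda_iV_i(V_i-b)>0\Big)\le\beta_sS(b).
\]
\end{lemma}
\begin{proof}
Let $\xi=V(V-b)$ and $q=P(\xi>0)=S(b)$. Write $b=(2+\tau)/(1+2s)$, where $\tau>0$. Then
\[
1-sb=\frac{1-s\tau}{1+2s}>0,\qquad\beta_sq=S(\tau),\qquad-\E\xi=\frac{\tau}{(1+s)(1+2s)}.
\]
Using~\eqref{eq:moments}, the distribution of the excess, and $b+2\le4+\tau$, we find
\begin{align*}
M:=\E[\xi\given\xi>0]&=b(1-sb)\E V+(1-sb)^2\E V^2\\
&=\frac{(1-sb)(b+2)}{(1+s)(1+2s)}\le\frac{(1-s\tau)(4+\tau)}{(1+s)(1+2s)^2}.
\end{align*}

The negative part $\xi^-=V(b-V)^+$ is at most $b^2/4$, and also at most $bV$. Since $v$ is increasing and $(b-v)^+$ is non-increasing, they have non-positive covariance under the law of $V$ reweighted by $V/\E V$. This says that $\E[V\xi^-]\le\frac{\E V^2}{\E V}\E\xi^-$. Hence
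\[
\frac{\E(\xi^-)^2}{\E\xi^-}\le\min\Big\{\frac{b^2}4,\frac{2b}{1+2s}\Big\}
=\frac{\min\{1+\tau+\frac14\tau^2,\,4+2\tau\}}{(1+2s)^2}\le\frac{1+\frac52\tau}{(1+2s)^2}=:G,
\]
where the last step uses the first entry for $\tau\le6$ and the second for $\tau\ge6$.

Lemma~\ref{lem:markov} bounds the required probability by $q(M+G)/(q(M+G)-\E\xi)$. This is at most $\beta_sq$ provided that
\begin{equation}\label{eq:goal}
(1-S(\tau))(M+G)\le-\beta_s\E\xi.
\end{equation}
To verify~\eqref{eq:goal}, put $J=1+\frac12(1-s)\tau$. For $0\le v\le\tau$ we have
\[
-S'(v)=S(v)^{1-s}\le e^{-(1-s)v}\le\big(1+\tfrac12(1-s)v\big)^{-2},
\]
and integration gives $1-S(\tau)\le\tau/J$. Moreover,
\[
7J-(1-s\tau)(4+\tau)-(1+s)\big(1+\tfrac52\tau\big)=2(1-s)+s(1-\tau)^2\ge0,
\]
so $M+G\le7J/((1+s)(1+2s)^2)$. The left-hand side of~\eqref{eq:goal} is thus at most $-7\E\xi/(1+2s)$. Finally, the inequality $\log(1+2s)\ge2s/(1+s)$ gives $(1+2s)\beta_s\ge e^2>7$.
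\end{proof}

The next lemma is an instance of the localisation principle of~\cite{LS,FG}. We include the argument because we need the information which it provides about endpoints.

\begin{lemma}[Reduction to segments]\label{lem:local}
Let $f:\Real^d\to\Real$ be continuous and let $0<q<1$. Let $\mathcal N$ consist of the $s$-concave distributions $\nu$ with $\nu(f>0)\le q$ whose support is a compact segment, possibly a point, with $f\le0$ at one or both endpoints. Suppose that
\[
P\Big(\sum_{i=1}^kf(y_i)>0\Big)\le\gamma
\]
whenever the $y_i$ are independent with laws in $\mathcal N$. Then the same bound holds for all independent $s$-concave $y_i$ with $P(f(y_i)>0)<q$.
\end{lemma}
\begin{proof}
By conditioning on a large ball and letting its radius grow, we may assume that all the $y_i$ lie in a closed ball $K$. It suffices to bound $P(\sum_if(y_i)\ge\epsilon)$ for each $\epsilon>0$. The set $\mathcal P$ of $s$-concave distributions on $K$ with $\nu(f>0)\le q$ is weakly compact. With the other laws fixed, our probability is an affine, upper semicontinuous function of the law of $y_1$. Among its maximisers in $\mathcal P$, choose one, $\nu$, whose mean has the largest norm. We show that $\nu\in\mathcal N$. Making this replacement for each index in turn then proves the lemma.

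For a closed half-space $H$, let
\[
\Delta(H)=\nu(H\cap\{f>0\})-\nu(f>0)\,\nu(H).
\]
We claim that $\Delta(H)\ne0$ whenever $0<\nu(H)<1$. Otherwise, the conditional laws of $\nu$ on $H$ and on its complement both lie in $\mathcal P$, and so both are maximisers. Their means are distinct, so one has larger norm than the mean of $\nu$, which is a contradiction.

If the support of $\nu$ had dimension at least two, we could rotate a half-space through half a turn within its affine hull, keeping a fixed relative interior point of the support on the boundary. Then $\Delta$ would vary continuously and end at the negative of its initial value, contradicting the claim. So the support is a point or a segment. If it is a point, then $f\le0$ there because $q<1$. If it is a segment, identified with $[0,t_1]$, and $f>0$ at both ends, then $\Delta([0,t])$ is positive for small $t>0$ and negative for $t$ just below $t_1$. This again contradicts the claim.
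\end{proof}

\begin{theorem}[Separability from an average]\label{thm:average}
Let $z\in\Real^d$ and $\theta\in\Real$. Let $y_1,\dots,y_k$ be independent with $s$-concave laws, which may differ. Then
\begin{align}
P\Big(\frac1k\sum_ig(z,y_i)\ge\theta\Big)&\le\alpha_s\max_iP(g(z,y_i)\ge\theta),\label{eq:up}\\
P\Big(\frac1k\sum_ig(z,y_i)<\theta\Big)&\le\beta_s\max_iP(g(z,y_i)<\theta).\label{eq:down}
\end{align}
\end{theorem}
\begin{proof}
Both parts use the following transform. Suppose that $W$ is a concave function of an $s$-concave vector and has no atoms. On the open interval where $P(W\ge t)>0$, let
\[
\Lambda(t)=\frac{1-P(W\ge t)^s}{s},\qquad\text{so that}\qquad S(\Lambda(t))=P(W\ge t).
\]
Then $\Lambda(W)$ has the law of $V$. Applying $s$-concavity to superlevel sets shows that $\Lambda$ is convex. It tends to $0$ at $-\infty$, so whenever $0<P(W\ge t_0)<1$ there is a $\sigma>0$ with
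\begin{equation}\label{eq:tangent}
\Lambda(W)-\Lambda(t_0)\ge\sigma(W-t_0).
\end{equation}

To prove~\eqref{eq:up}, put $W_i=g(z,y_i)-\theta$. It suffices to obtain the bound $\alpha_sq$ whenever $\max_iP(W_i\ge0)<q<1/\alpha_s$. Define $b$ by $S(b)=q$. Discard the indices for which $W_i<0$ almost surely; these include all point masses. If none remain, the probability is zero. Each remaining $W_i$ is concave in $y_i$, and has no atoms since the level sets of $g(z,\cdot)$ are spheres. By~\eqref{eq:tangent} with $t_0=0$, we have $W_i\le\lambda_i(V_i-b)$ for constants $\lambda_i>0$ and copies $V_i$ of $V$. The event in~\eqref{eq:up} therefore implies $\bar V:=\sum_i\lambda_iV_i/\sum_i\lambda_i\ge b$.

The remaining step is the averaging inequality of~\cite{VW}, which has a short proof. Let $\tau=(1+s)b-1>0$, so that $b-\tau=1-sb=(1-s\tau)/(1+s)>0$. By Markov's inequality and convexity,
\[
P(\bar V\ge b)\le\frac{\E(V-\tau)^+}{b-\tau}=S(\tau)=\alpha_sq.
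\]

To prove~\eqref{eq:down}, put $f(y)=\theta-g(z,y)=\|y\|^2-(z,y)+\theta$. It suffices to obtain the bound $\beta_sq$ whenever $\max_iP(f(y_i)>0)<q<1/\beta_s$. Again define $b$ by $S(b)=q$. By Lemma~\ref{lem:local}, we may assume that every law is in $\mathcal N$. As before, we discard the indices for which $f(y_i)\le0$ almost surely.

Fix a remaining index, and let $t$ be the distance of $y_i$ from an endpoint of its segment at which $f\le0$. As a function of $t$, the value $f(y_i)$ is a monic quadratic, so
\[
f(y_i)=(t+a)(t-t_0),\qquad a\ge0,\quad t_0\ge0.
\]
We have $0<P(t>t_0)\le q<1$, and in particular $t_0>0$. Let $\Lambda$ be the transform of $W=t$, and put $V_i=\Lambda(t)$. Then $\Lambda(t_0)\ge b$. Since $\Lambda$ is convex and $\Lambda(0)=0$, the function $\Lambda(t)/t$ is non-decreasing for $t>0$, and hence so is $\Lambda(t)/(t+a)$. Together with~\eqref{eq:tangent}, this gives
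\[
V_i(V_i-b)\ge\sigma\Lambda(t)(t-t_0)\ge\frac{\sigma\Lambda(t_0)}{t_0+a}(t+a)(t-t_0),
\]
both for $t\le t_0$ and for $t\ge t_0$. Thus $f(y_i)\le\lambda_iV_i(V_i-b)$ for a constant $\lambda_i>0$. The $V_i$ are independent copies of $V$, so Lemma~\ref{lem:reference} gives the bound $\beta_sq$.
\end{proof}

\section{Separability controls learning from any number of examples}

We now return to the classifier~\eqref{eq:classifier}, and allow the class $Y$ to consist of several clusters. We call a bound on $A_k$ in terms of $p$ \emph{sharp} if every point of its graph, truncated to $[0,1]$, is a limit of pairs $(p,A_k)$ from examples satisfying its hypotheses. The ambient dimension of the examples is unrestricted.

\begin{theorem}[Learning at every sample size]\label{thm:main}
Let $0\le s\le1$, and let $Y=\sum_jw_jY_j$ be a finite mixture of $s$-concave distributions on $\Real^d$ with $w=\min_jw_j>0$. Let $Z$ be any distribution, let $\theta\in\Real$, and put $p=p_\theta(Y,Z)$. Then, for every $k\ge1$,
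\begin{equation}\label{eq:main}
1-\frac{(1+2s)^{1/s}}{w}\,(1-p)\le A_k(Y,Z)\le\frac{(1+s)^{1/s}}{w}\,p.
\end{equation}
For every $s$, $\theta$ and possible value $w\in(0,\frac12]\cup\{1\}$, both bounds are sharp as $Y$, $Z$ and $k$ vary, already in dimension three.
\end{theorem}
\begin{proof}
Fix $z$. Let $p(z)$ and $p_j(z)$ be the probabilities that $g(z,y)\ge\theta$ for $y\sim Y$ and for $y\sim Y_j$ respectively. Since $p(z)=\sum_jw_jp_j(z)$, we have
\begin{equation}\label{eq:components}
p_j(z)\le\frac{p(z)}w,\qquad1-p_j(z)\le\frac{1-p(z)}w.
\end{equation}
Given the components from which they are drawn, the examples are independent and $s$-concave. Applying Theorem~\ref{thm:average}, and averaging over the components and over $z$, proves~\eqref{eq:main}.

For sharpness, let $y=(V,1,0)$ with probability $w$, and $y=(0,0,1)$ otherwise. On these two components, $g(z,y)-\theta$ equals
\[
-V^2+z_1V+z_2-1-\theta\qquad\text{and}\qquad z_3-1-\theta.
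\]
We may therefore choose $z$ to produce each of the following pairs of values. In each case we take $Z$ to be the point mass at $z$, and find $\lim_kA_k$ from the law of large numbers.
\begin{enumerate}
\item[(a)] Take $V(b-V)$ and $0$, with $0<b<2/(1+2s)$. The mean is negative by~\eqref{eq:moments}, so $A_k\to0$. Here $1-p=wS(b)$, which tends to $w/\beta_s$ as $b\uparrow2/(1+2s)$.
\item[(b)] Take $\lambda(V-b)-V^2$ and $-1$, with $0<b<1/(1+s)$. For large $\lambda$ the mean is positive, so $A_k\to1$. Letting $\lambda\to\infty$ and then $b\uparrow1/(1+s)$ gives $p\to w/\alpha_s$.
\item[(c)] Take $\lambda-V^2$ and $\lambda$. The pair $(p,\lim_kA_k)$ equals $(0,0)$ for $\lambda<0$, and tends to $(1,1)$ as $\lambda\to\infty$.
\end{enumerate}
We have approximated all four vertices of the quadrilateral which~\eqref{eq:main} cuts out of $[0,1]^2$. Both $p$ and $A_k$ are affine in $Z$, so mixtures of these point masses approximate every point of it.
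\end{proof}

The case $s=0$, $w=1$ is~\eqref{eq:new}. For the uniform distribution on a convex body in $\Real^d$, the constants may be taken to be $(1+1/d)^d$ and $(1+2/d)^d$. At $\theta=0$, the theorem can be read as a statement about intrinsic dimension.

\begin{corollary}[Intrinsic dimension at every sample size]
If $Y$ is log-concave and $X$ is arbitrary, then for every $k$, and for $x\sim X$ and $y\sim Y$ independent of the examples,
\[
1-\frac{e}{2^{n(Y,X)+1}}\le P(F_0(x)=\ell_X)\le e^2\Big(1-\frac1{2^{n(Y,X)+1}}\Big)
\]
and $P(F_0(y)=\ell_Y)\le e\,2^{-n(Y)-1}$.
\end{corollary}

\begin{remark}[Log-concavity is the threshold]
No lower bound of the form $1-C(1-p)$, with $C$ independent of $k$, holds for any $s<0$. Indeed, the law with tail $S(v)=(1-sv)^{1/s}$ is then still $s$-concave~\cite{Borell}. Use it in example~(a) with $w=1$ and $b$ large, so that $1-p=S(b)$. The point $z$ is rejected whenever one $V_i$ exceeds $2b$ and the others are at most $b/k$. Hence
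\[
\frac{1-A_k}{1-p}\ge\frac{kS(2b)(1-S(b/k))^{k-1}}{S(b)}\longrightarrow2^{1/s}k\qquad\text{as }b\to\infty.
\]
\end{remark}

\section{Few shot learning is constrained by symmetry}

We now remove all concavity assumptions and fix $k$. The proof of~\eqref{eq:old} makes no use of the fact that, when $Z=Y$, the test point has the same law as the examples. This fact is restrictive because of the identity
\begin{equation}\label{eq:order}
2g(z,y)=\|z\|^2-\|y\|^2-\|z-y\|^2.
\end{equation}
To state its consequences, write $\rho=\sqrt{|1-2p|}$, and define
\[
\underline A_k(p)=\frac{(1-\rho)^k(1+k\rho)}{k+1}\quad(p\le\tfrac12),\qquad
\overline A_k(p)=\begin{cases}\dfrac{k-k\rho^{k+1}}{k+1}&\text{for }p\le\frac12,\\[2ex] \dfrac{k+\rho^{k+1}}{k+1}&\text{for }p\ge\frac12.\end{cases}
\]

\begin{theorem}[Optimal bounds for arbitrary data]\label{thm:free}
Fix $k\ge1$ and $\theta\in\Real$. Let $Y$ be any distribution on $\Real^d$, and put $p=p_\theta(Y)$.
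\begin{enumerate}
\item[(i)] If $\theta>0$, or if $\theta=0$ and $Y$ has no atoms, then $p\le\frac12$ and
\[
\underline A_k(p)\le A_k(Y,Y)\le\overline A_k(p).
\]
\item[(ii)] If $\theta=0$, then $p^k\le A_k(Y,Y)\le\overline A_k(p)$.
\end{enumerate}
All these bounds are sharp. In the remaining cases, namely for $A_k(Y,Y)$ with $\theta<0$ and for $A_k(Y,X)$ with any $\theta$, the bounds~\eqref{eq:old} are sharp.
\end{theorem}
\begin{proof}
Let $z,y\sim Y$ be independent, and put $r=P(y\ne z,\ g(z,y)\ge\theta\given z)$. For $\theta\ge0$, identity~\eqref{eq:order} shows that
\[
r\le U:=P(\|y\|<\|z\|\given z)+\eta\,P(\|y\|=\|z\|\given z),
\]
where $\eta$ is independent and uniform on $[0,1]$. The randomised rank $U$ is uniform on $[0,1]$, so $\bar r:=\E r\le\frac12$. Let $a=1-\sqrt{1-2\bar r}$ and $T=\min\{U,a\}$. Direct integration gives
\begin{equation}\label{eq:T}
\E T=\bar r,\qquad\E T^k=\underline A_k(\bar r),\qquad1-\E(1-T)^k=\overline A_k(\bar r).
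\end{equation}
For any differentiable convex function $\varphi$ on $[0,1]$,
\[
\varphi(r)-\varphi(T)\ge\varphi'(T)(r-T)\ge\varphi'(a)(r-T),
\]
because either $T=a$, or $r\le T<a$. Taking expectations gives $\E\varphi(r)\ge\E\varphi(T)$, and so
\begin{equation}\label{eq:convex}
\E r^k\ge\underline A_k(\bar r),\qquad1-\E(1-r)^k\le\overline A_k(\bar r).
\end{equation}

In case~(i), the condition $y\ne z$ does not affect $r$, and $\bar r=p$. As observed in~\cite{SZGT}, the point $z$ is accepted if all the terms $g(z,y_i)$ are at least $\theta$, and is rejected if none are. Thus $\E r^k\le A_k(Y,Y)\le1-\E(1-r)^k$, and~(i) follows from~\eqref{eq:convex}.

In case~(ii), the lower bound is that of~\eqref{eq:old}. Let $m_j$ be the masses of the atoms of $Y$, and let $\kappa=\sum_jm_j^2=P(y=z)$. Then $p=\bar r+\kappa$. By~\eqref{eq:order} and symmetry, $2\bar r\le1-\kappa$, and so $\kappa\ge(2p-1)^+$. If $z$ is accepted, then either some $y_i\ne z$ has $g(z,y_i)\ge0$, or every $y_i$ equals $z$. The latter event has probability $\sum_jm_j^{k+1}\le\kappa^{(k+1)/2}$. By~\eqref{eq:convex},
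\[
A_k(Y,Y)\le\frac k{k+1}\Big(1-(1-2p+2\kappa)^{(k+1)/2}\Big)+\kappa^{(k+1)/2}.
\]
For $\kappa\ge(2p-1)^+$ we have $1-2p+2\kappa\ge\kappa$, so the right-hand side has derivative
\[
-k(1-2p+2\kappa)^{(k-1)/2}+\tfrac{k+1}2\kappa^{(k-1)/2}\le0
\]
with respect to $\kappa$. Its value at $\kappa=(2p-1)^+$ is $\overline A_k(p)$, which proves~(ii).

We turn to sharpness, beginning with~(i) at $\theta=0$. Given $p\le\frac12$, let $a=1-\sqrt{1-2p}$. We take $Y$ to be the law of a planar curve $y(U)$, with $U$ uniform on $(0,1)$, which depends on a parameter $\epsilon\downarrow0$. Denote the parameters of the test point and of the examples by $u$ and $v_1,\dots,v_k$; these are almost surely distinct. For the upper bound, let
\[
y(u)=\begin{cases}(1-\epsilon^u,0)&\text{for }u<a,\\ (\cos\epsilon u,\sin\epsilon u)&\text{for }u\ge a.\end{cases}
\]
If $v<\min\{u,a\}$, then $g(y(u),y(v))=(1+o(1))\epsilon^v$. For any other $v\ne u$, this term is negative and is $O(\epsilon^{\min\{u,a\}})$. For small $\epsilon$, the test point is therefore accepted exactly when some $v_i<\min\{u,a\}$. By dominated convergence and~\eqref{eq:T}, the pair $(p_0(Y),A_k)$ tends to $(p,\overline A_k(p))$. For the lower bound, let
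\[
y(u)=\begin{cases}(\epsilon^{1-u},0)&\text{for }u<a,\\ (\cos u,\sin u)&\text{for }u\ge a.\end{cases}
\]
For small $\epsilon$, the signs of the terms are as before, but now any negative term dominates the positive ones. Indeed, if $u<a$, the positive terms are at most $\|y(u)\|^2$, while a term with $v>u$ equals $-(1+o(1))\|y(v)\|^2$, which is of larger order. If $u\ge a$, the positive terms tend to zero and the negative ones do not depend on $\epsilon$. So acceptance eventually occurs exactly when every $v_i<\min\{u,a\}$, and the limit is $(p,\underline A_k(p))$.

For $\theta>0$, dilate either example by $\epsilon^{-2}$. This amounts to using the threshold $\epsilon^4\theta$, which is negligible compared with every positive term, so the limits are unchanged.

For the upper bound in~(ii) with $p\ge\frac12$, use the first example with $a=1-\rho$, and collapse its arc to the point $(1,0)$. This adds $\rho^2$ to the limiting pairwise probability $(1-\rho^2)/2$, and adds $\rho^{k+1}$ to the limiting acceptance probability. The result is $(p,\overline A_k(p))$.

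For the lower bound $p^k$ with $\theta\le0$, put mass $p$ at the origin and spread the rest uniformly over a circle of radius $R$ about it. We have $g(z,0)=0\ge\theta$, whereas for $y$ on the circle $g(z,y)\to-\infty$ in probability as $R\to\infty$. The limit is $(p,p^k)$.

For the upper bound with $\theta<0$, put mass $p$ at the origin and spread the rest equally over $N$ orthogonal vectors of squared length $(1+1/k)|\theta|$. Then $g(z,y)-\theta$ equals $|\theta|$ if $y=0$, and equals $-|\theta|/k$ if $y\notin\{0,z\}$. As $N\to\infty$, the limit is $(p,1-(1-p)^k)$.

Finally, let $Y$ have masses $p$ and $1-p$ at $(1,0)$ and $(0,1)$, and let $X$ be a point mass at $x$. For any $\theta$, we can choose $x$ so that the two values of $g(x,y)-\theta$ are $k$ and $-1$, or are $1$ and $-k$. These choices give equality in the upper and lower bounds of~\eqref{eq:old} respectively.
\end{proof}

For $k\ge2$ and $0<p<1$, the bounds $\underline A_k$ and $\overline A_k$ are strictly better than~\eqref{eq:old}. When $p\le\frac12$, this follows from~\eqref{eq:T} and Jensen's inequality, since $T$ is not constant. When $p>\frac12$, we have $1-\overline A_k(p)\ge2(1-p)/(k+1)>(1-p)^k$. Substituting $2p=2^{-n(Y)}$ in part~(i) gives~\eqref{eq:newfree}.

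\section{Learning with polynomial feature maps}\label{sec:poly}

A nonlinear feature map need not preserve log-concavity, but Lemmas~\ref{lem:markov} and~\ref{lem:local} can still be applied in the original data space. Let $\phi:\Real^d\to\Real^N$ be a polynomial map of degree at most $m$, where $m\ge1$; the feature maps of the polynomial kernels considered in~\cite{SZGT} are examples. For $c\in\Real^N$, we now define $p_\theta$ and $A_k$ using
\[
g(z,y)=(\phi(z)-\phi(y),\phi(y)-c),
\]
which is a polynomial in $y$ of degree at most $D=2m$. Let
\[
\psi(q)=q\big(D+\log(1/q)\big)^{D-2},\qquad\psi(0)=0.
\]
This function is continuous, increasing and concave on $[0,1]$.

\begin{theorem}[Learning in polynomial feature space]\label{thm:poly}
Let $Y$ be a mixture of log-concave distributions on $\Real^d$ with weights at least $w>0$. Let $Z$ be arbitrary, and put $p=p_\theta(Y,Z)$. There is a constant $C_m$, depending only on $m$, such that for every $k$
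\[
1-\frac{C_m}w\,\psi(1-p)\le A_k(Y,Z)\le\frac{C_m}w\,\psi(p).
\]
\end{theorem}
\begin{proof}
Below, $C$ denotes constants depending only on $D$. We claim that, if $f$ is a polynomial of degree at most $D$ and the $y_i$ are independent and log-concave with $P(f(y_i)>0)<q<1$, then
\begin{equation}\label{eq:poly}
P\Big(\sum_if(y_i)>0\Big)\le C\psi(q).
\end{equation}
We may assume that $q$ is small in terms of $D$. By Lemma~\ref{lem:local}, we may also assume that each $y_i$ lies on a segment and has $P(f(y_i)>0)\le q$. We discard the indices for which this probability is zero.

Parametrise a remaining segment by a variable $t$ with mean zero and variance one. We use two standard facts about such log-concave variables~\cite[Section~5]{LV}: the density is at least $\delta$ on $[-\delta,\delta]$ for an absolute constant $\delta>0$, and $P(|t|>x)\le e^{1-x}$ for $x\ge0$. Regard $f$ as a polynomial in $t$, and let $\|f\|$ be the largest modulus of its coefficients. The ratio in Lemma~\ref{lem:markov} is invariant under scaling, so we may estimate it with $\|f\|=1$. The two facts and the equivalence of norms on polynomials of degree at most $D$ give $\E|f|\ge1/C$ and $\E f^2\le C$.

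The set $\{f>0\}\subset\Real$ has at most $D+1$ components. Let $I$ be one with $q_I=P(t\in I)>0$, so that $q_I\le q<\delta^2$. If $0\in I$, then $I\subset[-\delta,\delta]$ and $\E[f\one_I]\le Cq_I$. Otherwise, after a reflection, $I=(t_0,t_1)$ with $t_0\ge0$ and $f(t_0)=0$. By compactness, $\|f_1\|\|f_2\|\le C\|f_1f_2\|$ for polynomials of degree at most $D$, so the quotient $f/(t-t_0)$ has norm at most $C/(1+t_0)$. For $t>t_0$, it follows that
\[
f(t)\le C\,\frac{(t-t_0)(1+t)^{D-1}}{1+t_0}\le C(1+t_0)^{D-2}(1+t-t_0)^D.
\]
Since the tail function of $t$ is log-concave, for $x\ge0$ we have
\[
P(t>t_0+x\given t\in I)\le P(t>t_0+x\given t>t_0)\le P(t>x\given t>0)\le\delta^{-2}e^{1-x}.
\]
Also $q_I\le e^{1-t_0}$, so $1+t_0\le2+\log(1/q_I)$. These estimates give $\E[f\one_I]\le C\psi(q_I)$, and summing over the components gives $\E f^+\le C\psi(q)$. For small $q$ we deduce that $\E f^-\ge1/C$. Lemma~\ref{lem:markov}, with $G_i=\E f^2/\E f^-\le C$, now proves~\eqref{eq:poly}.

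Fix $z$, and condition on the components from which the examples are drawn. Apply~\eqref{eq:poly} to $f=\theta-g(z,\cdot)$, and to $f=g(z,\cdot)-\theta+\epsilon$ with $\epsilon\downarrow0$. By~\eqref{eq:components} and the inequality $\psi(\min\{1,x/w\})\le\psi(x)/w$, the point $z$ is rejected with probability at most $C\psi(1-p(z))/w$, and accepted with probability at most $C\psi(p(z))/w$. Averaging over $z$ and using the concavity of $\psi$ completes the proof.
\end{proof}

In particular, suppose that $Y$ is log-concave and that its relative intrinsic dimension to $X$ in feature space is $n$. Then the error of $F_0$ on $X$ is at most $C'_m(n+2)^{2m-2}2^{-n}$, where $C'_m$ depends only on $m$.

\section{Conclusion}

For log-concave training data, a single pairwise probability controls the error of the Fisher discriminant at every sample size. Theorem~\ref{thm:main} replaces the factor of $k$ lost in~\eqref{eq:old} by the optimal constants $e$ and $e^2$, and identifies the exact cost of allowing several clusters. Theorem~\ref{thm:free} gives the best possible bounds for each $k$ when nothing is assumed about the data.

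Some questions are not settled here. The examples showing that Theorem~\ref{thm:main} is sharp use large $k$ and a test distribution different from $Y$, so smaller constants may hold for fixed $k$ or when $Z=Y$. We also do not know whether the power of the logarithm in Theorem~\ref{thm:poly} is optimal for the standard polynomial kernels.

\end{document}
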